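# Hierarchical learning with the best possible kernel: exact crossovers for rotation invariant classifiers on the sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest generalization error of a kernel expansion over $\ell$ patterns drawn uniformly on a sphere in dimension $n\to\infty$, when $\ell\sim\alpha n^k/k!$ with $k$ fixed and $0<\alpha<1$. The rotation invariant kernel and the coefficients are unrestricted, and may be chosen knowing the rule. For every rule, the answer is the error of the best polynomial classifier of degree $k$ whose output is blurred by a Gaussian noise, of variance $(1-\alpha)/\alpha$ times that of its component of degree $k$. Polynomial kernels with strongly compressed features of degree $k$ attain this value. We deduce a closed formula for random polynomial teachers, a sharp threshold $\ell\sim n^k/k!$ for rules of degree $k$, and quadratic rules whose crossover is delayed almost up to that threshold.

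## 1. Introduction

A Support Vector Machine (SVM) classifies a pattern $x$ by the sign of an expansion $\sum_i c_iK(x_i,x)$ over the training patterns. Worst case bounds give little guidance on the choice of the kernel, so this choice has been studied in the typical case, with the dimension $n$ and the number of patterns $\ell$ tending to infinity. Replica calculations [1, 2] predicted that polynomial machines learn hierarchically: the part of the rule of degree $k$ is acquired when $\ell$ is of order $n^k$.

Treating the features as independent Gaussians, Risau-Gusman and Gordon [3] found that the crossover between two stages depends strongly on the rule and on the normalization of the features. They compared two normalizations of a quadratic kernel, and recommended the one that compresses the quadratic features. Their comparison raises a general question. How good can the crossover be if every normalization, of features of every degree, is allowed?

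The rigorous results closest to this question concern the square loss. The plateaus between stages were established in [4, 5], and the crossovers of ridge regression with a given kernel or activation in [6, 7]. Dimension counting gives lower bounds for all kernels [8]. For classification, Wen et al. [9] treat penalized risk minimization with a given random feature map at the quadratic scale, and show that the Gaussian approximation of the features can fail.

These results do not identify the least misclassification rate. A sign may be decided by terms that are negligible in mean square, and noises of equal variance may cause very different numbers of errors. For arbitrary feature maps, strong lower bounds on this rate would settle an open problem in circuit complexity [10].

The aim of this paper is to answer the question exactly, for uniform patterns on the sphere, arbitrary rules and all rotation invariant kernels. Suppose that $\ell$ is a fraction $\alpha$ of the number of features of degree $k$. We show that the features of lower degree are then freely available, that those of higher degree are useless, and that a signal of degree $k$ always carries an independent Gaussian noise of $(1-\alpha)/\alpha$ times its variance. We assume no margin, no bound on the coefficients and no smoothness of the kernel. The resulting curve bounds from below the error of every algorithm that outputs such an expansion. It is attained by coefficients chosen with knowledge of the rule; we do not claim that margin maximization attains it.

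Section 2 defines the model. Section 3 sets up the thermodynamic limit, with the technical proofs deferred to the Appendix. The main theorem is proved in section 4, its consequences are discussed in section 5, and section 6 concludes.

## 2. The Model

The training patterns $x_1,\dots,x_\ell$ and the test pattern $x$ are independent and uniform on the sphere of radius $\sqrt n$ in $\mathbb R^n$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $L^2$. Put $u_i=x_i/\sqrt n$ and $t_i=u_i\cdot x$, and let $\mu$ be the law of $t_i$.

A *rule* is the conditional mean $\bar y(x)\in[-1,1]$ of the class $y=\pm1$. It may be noisy and may depend on $n$ in any way, but it does not depend on the training patterns. With $\operatorname{sgn}0=-1$, the generalization error of $f$ is

$$\epsilon_g(f)=\Pr[y\ne\operatorname{sgn}f(x)]=\tfrac12\big(1-\langle\bar y,\operatorname{sgn}f\rangle\big).\tag{1}$$

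Every expansion with a rotation invariant kernel, with or without a threshold, has the form

$$f(x)=\sum_{i=1}^\ell g_i(t_i).\tag{2}$$

Let $\epsilon_{\rm opt}$ be the infimum of $\epsilon_g(f)$ over all Borel functions $g_i:\mathbb R\to\mathbb R$. One may restrict the $g_i$ to polynomials with rational coefficients and degree above any given bound. Indeed, subtract from $f$ a small positive constant that is not an atom of its law, and then approximate each $g_i$ in probability. In particular $\epsilon_{\rm opt}$ is measurable.

Let $\epsilon_{\rm pol}\ge\epsilon_{\rm opt}$ be the infimum over the expansions $\sum_ic_iK_a(x_i,x)$, where

$$K_a(x,x')=\sum_{j<k}\Big(\frac{x\cdot x'}n\Big)^j+a\Big(\frac{x\cdot x'}n\Big)^k\tag{3}$$

and the normalizing factor $a>0$ is also optimized.

Let $\mathcal H_j$ be the space of homogeneous harmonic polynomials of degree $j$, of dimension $N_j\sim n^j/j!$. The polynomials of degree at most $k$ on the sphere form $\mathcal P_k=\bigoplus_{j\le k}\mathcal H_j$. The component of a function $F$ in $\mathcal H_j$ is $F_j$. If $q_j$ are the orthonormal polynomials of $\mu$, the function $\phi_j(u):x\mapsto q_j(u\cdot x)$ is a unit vector of $\mathcal H_j$, and

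$$\langle B,\phi_j(u)\rangle=N_j^{-1/2}B(\sqrt n\,u)\quad(B\in\mathcal H_j),\qquad\langle\phi_j(u),\phi_j(v)\rangle=Q_j(u\cdot v),\tag{4}$$

where $Q_j$ is the Gegenbauer polynomial with $Q_j(1)=1$.

We use two standard inequalities for a nonzero polynomial $P$ of degree at most $d$. On any sphere, and in Gaussian space, hypercontractivity [11] gives

$$\|P\|_p\le(p-1)^{d/2}\|P\|\qquad(p\ge2).\tag{5}$$

In Gaussian space, the Carbery–Wright inequality [12] gives

$$\Pr\big(|P|\le\theta\|P\|\big)\le C_d\,\theta^{1/d}.\tag{6}$$

On the sphere, (6) holds with an additional term $o(1)$, uniform in $P$. To see this, write $x=\sqrt n\,z/|z|$ with $z$ Gaussian, and compare $P(x)$ with $\sum_jP_j(z)$.

Unless otherwise stated, $k\ge1$ is fixed and $\ell/N_k\to\alpha\in(0,1)$. Constants $C,c$ do not depend on $n$. The quantity that will describe the crossover is

$$\mathcal E_k(\alpha)=\inf_{P\in\mathcal P_k}\Pr\Big[y\ne\operatorname{sgn}\big(P(x)+\kappa\|P_k\|\,G\big)\Big],\qquad\kappa=\sqrt{\frac{1-\alpha}\alpha},\tag{7}$$

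where $G$ is an independent standard Gaussian. It involves neither a kernel nor a training set. Its value at $\alpha=1$ is the error of the best polynomial classifier of degree $k$.

## 3. The Thermodynamic Limit

For $W\in\mathcal H_j$, $j\ge1$, define

$$\rho(W)=\sup\big\{|\langle W,BB'\rangle|:\ B\in\mathcal H_r,\ B'\in\mathcal H_{j-r},\ \|B\|=\|B'\|=1,\ 0<r<j\big\},\tag{8}$$

with $\rho=0$ if $j=1$. A sequence $W$, indexed by $n$, is *regular* if $\|W\|=O(1)$ and $\rho(W)\to0$. The first lemma is known [13–15]. Appendix A proves a version that we also need later.

**Lemma 1.** *Finitely many asymptotically orthonormal regular sequences converge in law to independent standard Gaussians.*

The second lemma describes the space $V=\operatorname{span}\{\phi_k(u_i)\}\subset\mathcal H_k$. We also need two slight modifications of it. For $I\subset\{1,\dots,\ell\}$ let

$$V^I=V+\sum_{i\in I}\{(t_iP)_k:P\in\mathcal P_{k-1}\},$$

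$$V^-=\Big\{\sum_ic_i\phi_k(u_i):\ \sum_ic_i\phi_j(u_i)=0\text{ for all }j<k\Big\}.$$

Orthogonal projections are denoted by $\Pi$.

**Lemma 2.** *Let $B,B'$ be deterministic bounded sequences in $\mathcal H_k$, and let $m$ be fixed. The following quantities tend to zero in probability:*

$$\langle B',\Pi_VB-\alpha B\rangle,\quad\rho(\Pi_VB-\alpha B),\quad\|\Pi_{V^-}B-\Pi_VB\|,\quad\max_{|I|\le m}\|\Pi_{V^I}B-\Pi_VB\|.$$

Next we remove the features of degree higher than $k$. Call a sequence of families of $O(n^k)$ unit vectors *generic* if:

- **(G1)** $|u_i\cdot u_{i'}|\le n^{-1/3}$ for $i\ne i'$ and large $n$;
- **(G2)** the matrices $(Q_j(u_i\cdot u_{i'}))_{i,i'}$ tend to the identity in operator norm, uniformly in $j>k$;
- **(G3)** for each fixed $j>k$, $\rho(\sum_ic_i\phi_j(u_i))\le C_j|c|_\infty+o(1)|c|_2$, uniformly in $c$.

**Lemma 3.** *A family of $O(n^k)$ independent uniform directions satisfies (G1)–(G3) in probability.*

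**Proposition 4.** *For every $\delta>0$ there is $T=T(k,\delta)$ with the following property. Split a generic family of $T\ell$ directions into $T$ blocks of size $\ell$. Let $f_\nu$ be any function (2) built on block $\nu$, and let $V_\nu$ be the space $V$ of that block. For any sequence of rules there is then an $m$ such that, for all large $n$,*

$$\min_\nu\langle\bar y,\operatorname{sgn}f_\nu\rangle\le\langle\bar y,\operatorname{sgn}P\rangle+\delta$$

*for some $P\in\mathcal P_k$ with $P_k\in V_\nu^I$, where $\nu$ is one of the blocks and $I$ is a set of at most $m$ of its indices.*

The proofs are in Appendices B–E. It remains to analyze polynomials of degree $k$. We express them through regular polynomials, an idea due to De and Servedio [13] and, in its limiting form, to Herry, Malicet and Poly [14].

For the rest of this section, limits in $n$ are taken along a free ultrafilter. Lemma 1 holds along every subsequence, and hence along the ultrafilter. Sequences of functions of bounded norm, identified when their distance tends to zero, form a Hilbert space. The sequences in $\mathcal H_j$ and $\mathcal P_j$ form closed subspaces $\mathbb H_j$ and $\mathbb P_j$. By (5), multiplication from $\mathbb P_r\times\mathbb P_s$ to $\mathbb P_{r+s}$ is continuous.

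The regular elements of $\mathbb H_j$ are exactly those orthogonal to all $(BB')_j$, with $B\in\mathbb H_r$, $B'\in\mathbb H_{j-r}$, $0<r<j$. Give them *weight* $j$. Since $(BB')_j-BB'\in\mathbb P_{j-1}$, induction on $j$ shows that polynomials of weighted degree at most $j$ in regular elements are dense in $\mathbb P_j$.

A *frame* is a finite or countable orthonormal family $Z$ of regular elements. Let $\zeta$ be a family of independent standard Gaussians with the same weights. By Lemma 1 and (5), the map $p(Z)\mapsto p(\zeta)$ extends to an isometry $F\mapsto\hat F$ from the closure of the polynomials in $Z$ onto $L^2(\zeta)$. Joint laws converge to those of the images. We say that $Z$ *describes* the elements of this closure.

By orthonormalizing within each degree, a frame can be enlarged to describe any countable subset of $\bigcup_j\mathbb P_j$. A Hermite monomial in $Z$ of weight $j$ is therefore orthogonal to $\mathbb P_{j-1}$, and belongs to $\mathbb H_j$.

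Take a frame $Z$ that describes every component $\bar y_j$, and let $\hat y\in L^2(\zeta)$ be the sum of their images. If $P\in\mathbb P_k$ is nonzero and described by an enlargement of $Z$, and $s_n\to s$, then

$$\lim\big\langle\bar y,\mathbb E_G\operatorname{sgn}(P+s_nG)\big\rangle=\mathbb E\big[\hat y\operatorname{sgn}(\hat P+sG)\big].\tag{9}$$

Indeed, $\hat P+sG$ has no atom at zero by (6), so it suffices to treat $\psi(P)$ with $\psi$ bounded and Lipschitz. The spherical Laplacian has eigenvalues proportional to $j(j+n-2)$. Comparing Dirichlet energies, the part of $\psi(P)$ of degree above $D$ has squared norm $O(1/D)$, uniformly in $n$. We may thus replace $\bar y$ by $\sum_{j\le D}\bar y_j$, use the joint convergence, and let $D\to\infty$.

Let $\mathbb W$ be the closed span of the Hermite monomials in $Z$ of weight $k$. A sequence of subspaces $U\subset\mathcal H_k$ is *adapted* to $Z$ if, for every $B\in\mathbb W$,

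$$B^\sharp=\alpha^{-1}\Pi_UB-B$$

is regular and orthogonal to $\mathbb W$. It is enough to check this on the countably many monomials.

**Proposition 5.** *Put $\Gamma=1-2\mathcal E_k(\alpha)$.*

*(i) We have*

$$\lim\Gamma=\sup_p\mathbb E\big[\hat y\operatorname{sgn}(p+\kappa\|p_k\|G)\big],\tag{10}$$

*where $p\in L^2(\zeta)$ has weighted degree at most $k$, and $p_k$ is its Hermite component of weight $k$.*

*(ii) If $U$ is adapted, $P\in\mathcal P_k$ and $P_k\in U$, then $\lim\langle\bar y,\operatorname{sgn}P\rangle\le\lim\Gamma$.*

*(iii) If $U$ is adapted and $Z$ describes the unit vector $P\in\mathbb P_k$, then*

$$\lim\langle\bar y,\operatorname{sgn}(P+P_k^\sharp)\rangle=\lim\langle\bar y,\mathbb E_G\operatorname{sgn}(P+\kappa\|P_k\|G)\rangle.$$

*Proof.* The inequality $\ge$ in (10) follows from (9). Now take any sequence $P\in\mathcal P_k$. We may assume $\|P\|=1$, replacing the zero polynomial by $-1$. Let $S$ be the projection of $P_k$ on $\mathbb W$. Enlarge the frame to describe $P$, and condition on the new Gaussians, which do not enter $\hat y$. Then $\hat P$ becomes a function of $\zeta$ of weighted degree at most $k$. Its component of weight $k$ is $\hat S$, because a monomial containing a new variable has lower weight in $\zeta$. Since $\|S\|\le\|P_k\|$, and surplus noise can be absorbed into a random constant term, (i) follows.

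For $B\in\mathbb W$, the relation $B^\sharp\perp B$ gives $\|\Pi_UB\|^2=\alpha\|B\|^2$, and therefore $\|B^\sharp\|=\kappa\|B\|$. Moreover $B^\sharp$ is orthogonal to every element of $Z$. If it is nonzero, its normalization can be added to the frame. With $B=P_k$, (9) gives (iii).

In (ii), the assumption $P_k\in U$ gives

$$\langle P_k,S^\sharp\rangle=(\alpha^{-1}-1)\langle P_k,S\rangle=\kappa^2\|S\|^2.$$

If $S\neq0$, begin the enlargement of the frame with $S^\sharp/\|S^\sharp\|$, and call the corresponding Gaussian $G$. Its coefficient in $\hat P$ is $\kappa\|S\|$. As it has weight $k$, it occurs in no other monomial of $\hat P$. Conditionally on the other new variables, we thus have $\hat P=p+\kappa\|p_k\|G$ with $p$ admissible in (10). This also holds if $S=0$. Now apply (9). ∎

## 4. Results

**Theorem.** *Let $k\ge1$ be fixed and $\ell/N_k\to\alpha\in(0,1)$, with patterns uniform on the sphere. For every sequence of rules,*

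$$\epsilon_{\rm opt}-\mathcal E_k(\alpha)\to0\qquad\text{and}\qquad\epsilon_{\rm pol}-\mathcal E_k(\alpha)\to0$$

*in probability.*

*Proof.* We use the following diagonal selection. Suppose that a sequence of events has probabilities bounded away from zero, and that countably many random quantities tend to zero in probability. Then one can choose an outcome in each event so that all these quantities tend to zero.

*Lower bound on $\epsilon_{\rm opt}$.* Suppose that $\Pr(\epsilon_{\rm opt}<\mathcal E_k(\alpha)-\delta)\ge\delta$ along a subsequence. Fix an ultrafilter on it and a frame describing all the $\bar y_j$. Draw $T=T(k,\delta)$ independent training sets. With probability at least $\delta^T$, each carries a function $f_\nu$ with $\langle\bar y,\operatorname{sgn}f_\nu\rangle>\Gamma+2\delta$.

Select outcomes in these events so that the union of the sets is generic, and so that the limits of Lemma 2 hold in each block, for every $m$ and all Hermite monomials $B,B'$ of weight $k$. Proposition 4 provides $P$ with $\langle\bar y,\operatorname{sgn}P\rangle\ge\Gamma+\delta$ and $P_k\in V^I_\nu$, where $|I|$ is bounded. These spaces $V_\nu^I$ are adapted to the frame. This contradicts Proposition 5(ii).

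*Upper bound on $\epsilon_{\rm pol}$.* The kernel $K_0$ reproduces a scalar product on $\mathcal P_{k-1}$. For large $n$, almost surely no nonzero element of $\mathcal P_{k-1}$ vanishes on all the patterns, so the functions $K_0(x_i,\cdot)$ span that space. If $c$ satisfies the constraints defining $V^-$, then $\sum_ic_iK_a(x_i,\cdot)$ is a positive multiple of $\sum_ic_i\phi_k(u_i)$. Hence every element of $\mathcal P_{k-1}+V^-$ is a uniform limit of expansions with kernel $K_a$, as $a\to0$. A nonzero polynomial vanishes only on a null set, so each nonzero element has error at least $\epsilon_{\rm pol}$.

Suppose that $\Pr(\epsilon_{\rm pol}>\mathcal E_k(\alpha)+\delta)\ge\delta$ along a subsequence. Choose a deterministic unit $P$ within $o(1)$ of the infimum (7), and a frame describing $P$ and all the $\bar y_j$. By Lemma 2 we can select outcomes for which $V^-$ is adapted. Then $P+P_k^\sharp$ belongs to $\mathcal P_{k-1}+V^-$. By Proposition 5(iii), its error has the same limit as $\mathcal E_k(\alpha)$, a contradiction. ∎

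Formula (10) makes the curve explicit for the teachers used in Statistical Mechanics. Let $Z_j\in\mathcal H_j$, $1\le j\le D$, be regular unit vectors, with $D\ge k$. A uniformly random unit vector of $\mathcal H_j$ is regular in probability: a net for (8) has $e^{O(n^{j-1})}$ elements, while each deviation has probability at most $e^{-cn^j}$.

**Corollary 1.** *Let $y=\operatorname{sgn}\sum_jc_jZ_j$, with fixed $c_j$ satisfying $\sum_jc_j^2=1$. Under the hypotheses of the Theorem,*

$$\epsilon_{\rm opt}\to\frac1\pi\arccos R,\qquad R^2=\sum_{j<k}c_j^2+\alpha c_k^2.\tag{11}$$

*Proof.* The $Z_j$ form a frame describing the rule, and $\hat y=\operatorname{sgn}\sum_jc_j\zeta_j$. An admissible $p$ has the form $p'(\zeta_1,\dots,\zeta_{k-1})+b\zeta_k$, with $\|p_k\|\ge|b|$. The classifier in (10) is thus a randomized function of $\zeta_1,\dots,\zeta_{k-1}$ and $\zeta_k+\kappa G'$, where $G'$ is an independent standard Gaussian. The best such classifier is the sign of the conditional mean of $\sum_jc_j\zeta_j$, which is

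$$\sum_{j<k}c_j\zeta_j+\alpha c_k(\zeta_k+\kappa G').$$

This choice is admissible, and its error is (11). The value does not depend on the ultrafilter. ∎

For the quadratic teachers of [3], whose ratio of quadratic to linear variance is denoted there by $\Delta_*^\sigma$, this reads $R^2=(1+\alpha\Delta_*^\sigma)/(1+\Delta_*^\sigma)$. Our $\alpha$ corresponds to their $\tilde\alpha$.

## 5. Discussion

We first consider the two ends of the crossover. Surplus noise acts as a random threshold, so $\mathcal E_k(\alpha)$ is nonincreasing in $\alpha$. Furthermore,

$$\mathcal E_k(\alpha)\le\mathcal E_k(1)+C\kappa^{1/k}+o(1),\qquad\mathcal E_{k-1}(1)-\kappa^{-1}\le\mathcal E_k(\alpha)\le\mathcal E_{k-1}(1).\tag{12}$$

The first bound follows from (6). For the second, deleting $P_k(x)$ from (7) while keeping the noise changes the probability by at most $\mathbb E|P_k|/(\kappa\|P_k\|)\le\kappa^{-1}$. For the third, take $P_k=0$.

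Since $\epsilon_{\rm opt}$ cannot increase when patterns are added, consecutive crossovers join. If $\liminf\ell/N_k\ge1$ and $\ell=o(n^{k+1})$, then $\epsilon_{\rm opt}-\mathcal E_k(1)\to0$ in probability. The Theorem therefore determines the optimal error at all polynomial training set sizes.

It also locates perfect generalization with the exact constant. Say that a sequence of rules *has degree $k$* if $\mathcal E_k(1)\to0$ and $\liminf\mathcal E_{k-1}(1)>0$. Write $H(s)=\Pr(G>s)$.

**Corollary 2.** *For rules of degree $k\ge1$, $\epsilon_{\rm opt}\to0$ in probability if and only if $\liminf k!\,\ell/n^k\ge1$.*

*Proof.* Sufficiency follows from the Theorem, (12) and monotonicity. If necessity failed, we would have $\mathcal E_k(\alpha)\to0$ along a subsequence, for some $\alpha<1$. Take unit polynomials $P$ whose error in (7) tends to zero. On the set $|P|\le2$, of probability at least $3/4$, each sign is output with probability at least $H(2/(\kappa\|P_k\|))$. Hence $\|P_k\|\to0$. By (6) the error of $P-P_k$ tends to zero, contrary to the definition of the degree. ∎

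For the teachers of Corollary 1 with $c_k\ne0$, the error decreases throughout the crossover. Other quadratic teachers behave quite differently.

**Corollary 3.** *For every $\alpha_0\in(0,1)$ there is $\theta>0$ with the following property. For the rule $y=\operatorname{sgn}[(e\cdot x)(\theta-e\cdot x)]$, with $|e|=1$, both $\mathcal E_1(1)$ and $\mathcal E_2(\alpha)$ tend to $H(\theta)$ for all $\alpha\le\alpha_0$, whereas $\mathcal E_2(1)=0$.*

*Proof.* The linear classifier $\operatorname{sgn}(e\cdot x)$ has limiting error $H(\theta)$. By monotonicity and (10), it suffices to show that no quadratic $p$ in one Gaussian variable $\zeta$ does better at $\alpha=\alpha_0$.

A polynomial that does better has noisy error at most $2H(\theta)$ for the rule $\operatorname{sgn}\zeta$. The only unit quadratic with zero noisy error for that rule is $\zeta$. By compactness, for large $\theta$ we may write $p=\zeta-s-b(\zeta^2-1)$, with $s$ and $b$ as small as we please.

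If $b=0$, the error is at least $H(\theta)$. If $b\ne0$, the noise near the root of $p$ in $[-1,1]$ causes an error of at least $c|b|$ on $|\zeta|\le2$. A correct answer on $\zeta>\theta\ge4$ requires $\zeta\ge1/(4|b|)$ or $|G|\ge1/(\kappa|b|)$. The total error is therefore at least $H(\theta)+c|b|-Ce^{-c/b^2}$, with constants independent of $\theta$. This exceeds $H(\theta)$ for small $b$. ∎

For this rule, no rotation invariant kernel improves asymptotically on a hyperplane before $\ell=\alpha_0N_2$, and yet the optimal error vanishes at $\ell=N_2$.

Corollary 2 also gives a precise form to the recommendation of [3]. Consider the hard margin SVM without threshold and with kernel $e^{x\cdot x'/n}$, which has normalized features of all degrees. For rules of degree $k$, its expected error tends to zero whenever $\ell/n^k\to\infty$ and $\ell$ is polynomially bounded. It thus comes within any diverging factor of the number of patterns that every rotation invariant kernel needs.

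The argument for this is standard. Take a unit $P\in\mathcal P_k$ with vanishing error. The function $P/\theta$ has squared feature space norm $O(n^k/\theta^2)$. By (5) and (6), its slacks $(1-y_iP(x_i)/\theta)_+$ have mean square at most $C\theta^{1/k}+o(1)$. By (G1), a single term of high degree in the exponential series bounds the Gram matrix below by a constant. The slacks can therefore be interpolated with squared norm at most a constant times their sum of squares. Letting $\theta\to0$ slowly, the SVM weights satisfy $|w|^2=o(\ell)$ in probability. The number of leave-one-out errors is at most $K(x,x)|w|^2$ [16], which proves the claim.

The optimum in the Theorem is reached without prior knowledge of the rule if the rule is deterministic and lies in a known class of VC dimension $o(\ell)$. One first finds a consistent rule in the class, and then optimizes the expansion for it. This procedure need not be efficient.

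Finally, the Theorem holds for all sequences of rules, so the convergence is uniform over rules. For Gaussian patterns, any kernel depending on $|x|$, $|x'|$ and $x\cdot x'$ yields a function (2) on each sphere. The lower bound therefore persists, with $\mathcal E_k(\alpha)$ computed on each sphere and averaged over the radius.

## 6. Conclusion

For uniform patterns on the sphere and each fixed degree $k$, we have found the best crossover that a rotation invariant kernel expansion can achieve, whatever the rule. It is given by (7), and strong compression of the features of degree $k$ suffices to attain it with suitable coefficients. The noise that limits the performance is Gaussian, but the signal need not be. This is why random teachers obey the simple law (11), while other teachers of the same degree remain on a plateau during almost the whole crossover. The proof gives no rate of convergence, and does not cover degrees that grow with $n$.

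## Appendix

### A. Regular polynomials

Write $W\in\mathcal H_j$ as $\langle A,z^{\otimes j}\rangle$, with $A$ symmetric and traceless. For standard Gaussian $z$, this is the multiple Wiener integral $I_j(A)$. For any symmetric tensor $A$, let $\rho(A)$ be its largest operator norm as an $n^r\times n^{j-r}$ matrix, $0<r<j$.

Spherical and Gaussian means of a homogeneous polynomial of fixed degree differ by a factor $1+o(1)$. The Gaussian mean of $WBB'$ is $j!$ times the contraction of $A$ with the tensors of $B$ and $B'$. The singular vectors of a traceless symmetric $A$ are themselves symmetric and traceless. Hence $\rho(W)$ and $\rho(A)$ are comparable.

Lemma 1 now follows from the next statement, applied to linear combinations with $x=\sqrt n\,z/|z|$. The argument is that of [15]; for the independence, see also [17].

**Lemma A.** *Let $W=\sum_{j=d}^DI_j(A_j)$, with $d\ge1$, $\|A_j\|=O(1)$ and $\rho(A_j)\to0$. Let $Y$ be a vector of a fixed number of polynomials of degree less than $d$ and bounded norm. Uniformly over functions $\varphi$ with $\varphi$ and $\nabla\varphi$ bounded by a given constant,*

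$$\mathbb E[\varphi(Y)e^{i\theta W}]-e^{-\theta^2\|W\|^2/2}\,\mathbb E\varphi(Y)\to0.$$

*Proof.* Put $W'=\sum_jI_j(A_j)/j$. Integration by parts gives $\mathbb E[WF]=\mathbb E[\nabla W'\cdot\nabla F]$. By the product formula, $\nabla I_j(A)\cdot\nabla I_{j'}(A')$ is a fixed linear combination of Wiener integrals of the contractions of $A$ and $A'$ over $r\ge1$ indices. If $r<j$, such a contraction has norm at most $\rho(A)\|A'\|$, and similarly if $r<j'$.

Consequently $\nabla W'\cdot\nabla Y\to0$ and $\nabla W'\cdot\nabla W-\|W\|^2\to0$ in $L^2$. The function $F(\theta)=\mathbb E[\varphi(Y)e^{i\theta W}]$ then satisfies $F'=-\theta\|W\|^2F+o(1)$ on bounded intervals. Integrating proves the lemma. ∎

### B. Proof of Lemma 2

Let $O$ be a uniform rotation, $U$ a fixed subspace of $\mathcal H_k$, and $B,B'$ unit vectors. Since $\mathcal H_k$ is irreducible, $\langle OB',\Pi_UOB\rangle$ has mean $(\dim U/N_k)\langle B',B\rangle$. It is a $2k$-Lipschitz function of $O$. Concentration on $SO(n)$ [18] gives

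$$\Pr\Big(\Big|\langle OB',\Pi_UOB\rangle-\frac{\dim U}{N_k}\langle B',B\rangle\Big|>s\Big)\le Ce^{-cns^2}.\tag{13}$$

By (4), a proper subspace contains $\phi_k(u_i)$ with probability zero, so $\dim V=\ell$ almost surely. The spaces $V^-\subset V\subset V^I$ have rotation invariant laws and dimensions $\ell+O(n^{k-1})$. For nested spaces $U\subset U'$,

$$\|\Pi_{U'}B-\Pi_UB\|^2=\|\Pi_{U'}B\|^2-\|\Pi_UB\|^2.$$

Thus (13) and a union bound over $I$ prove all the assertions except the one about $\rho$.

Put $N=N_k$. Deleting $u_i$ lowers $\Pi_V$ by the projection on a unit vector $e_i$. This vector is the normalized component of $\phi_k(u_i)$ orthogonal to the other $\phi_k(u_{i'})$. Given the other patterns, (13) shows that this component has squared norm at least $(1-\alpha)/2$, except with probability $Ce^{-cn}$. By (4) and (5), the conditional mean of $\langle e_i,B'\rangle^4$ is at most $CN^{-2}\|B'\|^4$ for every $B'$.

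Let $\mathbb E_i$ denote conditioning on the first $i$ patterns. Then $\Pi_VB-(\ell/N)B=\sum_i\Delta_i$, where $\Delta_i=(\mathbb E_i-\mathbb E_{i-1})[\langle e_i,B\rangle e_i]$, and

$$\mathbb E_{i-1}\langle\Delta_i,B'\rangle^2\le CN^{-2}\|B'\|^2,\qquad\mathbb E\|\Delta_i\|^4\le CN^{-2}.$$

Fix $0<r<k$. For $W\in\mathcal H_k$, let $M(W)$ be the matrix of the form $(B_1,B_2)\mapsto\langle W,B_1B_2\rangle$ in orthonormal bases of $\mathcal H_r$ and $\mathcal H_{k-r}$. By irreducibility, $\|M(W)\|_F^2=c_n\|W\|^2$. Taking traces gives $c_n\le N_rN_{k-r}/N=O(1)$.

Put $M_i=M(\Delta_i)$ and $S_i=M_1+\dots+M_i$, so that $\mathbb E\|S_i\|_F^2\le C$. We have

$$S_\ell S_\ell^\top=\sum_i\mathbb E_{i-1}M_iM_i^\top+\sum_i(1-\mathbb E_{i-1})M_iM_i^\top+\sum_i(M_iS_{i-1}^\top+S_{i-1}M_i^\top).$$

The first sum has operator norm at most $C\ell N_{k-r}/N^2$. The other two are martingales, with mean squared Frobenius norms at most $C\ell/N^2$ and $C\ell N_r/N^2$. All three bounds are $O(1/n)$. Hence $S_\ell\to0$ in operator norm, in probability. ∎

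### C. Proof of Lemma 3

Property (G1) follows from $\Pr(|u\cdot v|>s)\le2e^{-ns^2/2}$.

For fixed $j$ and $O(n^{j-1})$ independent uniform directions, the matrix $(Q_j(u_i\cdot u_{i'}))$ tends to the identity in operator norm, in probability. This is a case of the Gram matrix bound of [4]. Laplace's formula $Q_j(s)=\mathbb E(s+\mathrm i\sqrt{1-s^2}\,\omega_1)^j$, with $\omega$ uniform on the unit sphere of $\mathbb R^{n-1}$, gives

$$\sup_{j'\ge j}|Q_{j'}(s)|\le C_j(|s|+n^{-1/2})^j.\tag{14}$$

Under (G1), row sums therefore handle all $j>3k$ at once. This proves (G2).

For (G3), put $\theta_r=n^{-r/2+1/10}$. We claim that for each fixed $r\ge1$, with probability tending to one, every unit $B\in\mathcal H_r$ satisfies

$$\sum_i\beta_i^2\,\mathbf 1(|\beta_i|>\theta_r)\le C\log^2n,\qquad\beta_i=\langle B,\phi_r(u_i)\rangle.\tag{15}$$

We use sample compression [19]. Let $L$ be the number of directions, and let $\theta\in[\theta_r,1]$. Consider the vectors $v_i=\operatorname{sgn}(\beta_i)\phi_r(u_i)$ with $|\beta_i|\ge\theta$. Starting from $w=0$, add $v_i$ to $w$ whenever $\langle w,v_i\rangle<1$. After $s$ steps, $s\theta\le\|w\|\le\sqrt{3s}$. The procedure thus stops within $3/\theta^2$ steps, and then $|\langle w,\phi_r(u_i)\rangle|\ge\theta\|w\|/3$ for all these indices.

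There are at most $(2L+1)^{3/\theta^2}$ possible signed sequences of indices. Fix one with $w\neq0$. By (5), each index outside it satisfies the last inequality with probability at most $1/L$, independently given $w$. The number of such indices exceeds $s$ with probability at most $e^{2-s}$. A union bound gives $\#\{i:|\beta_i|\ge\theta\}\le C\theta^{-2}\log n$, simultaneously for all $B$ and the $O(\log n)$ values $\theta=2^h\theta_r\le1$. Summing over these values proves (15).

Now let $j>k$, and let $B\in\mathcal H_r$ and $B'\in\mathcal H_{j-r}$ be unit vectors, with overlaps $\beta_i$ and $\beta_i'$. By (4),

$$\Big\langle\sum_ic_i\phi_j(u_i),BB'\Big\rangle=\sqrt{\frac{N_rN_{j-r}}{N_j}}\sum_ic_i\beta_i\beta_i'-\sum_{j'<j}\sqrt{\frac{N_{j'}}{N_j}}\sum_ic_i\langle(BB')_{j'},\phi_{j'}(u_i)\rangle.$$

By (5) and (15), the square of the term of index $j'$ is at most

$$C|c|_2^2\,n^{j'-j}\big(\log^2n+n^{k-j'+1/5}\big)=o(1)|c|_2^2.$$

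For $j'=0$ this bound is immediate.

In the first term, let $J$ be the set where both $|\beta_i|$ and $|\beta_i'|$ exceed $n^{-1/10}$. By (15),

$$\sum_{i\notin J}\beta_i^2\beta_i'^2\le L\theta_r^2\theta_{j-r}^2+Cn^{-1/5}\log^2n\to0.$$

Also $|J|\le Cn^{1/5}\log^2n$. By (G1) and (14), the two Gram matrices restricted to $J$ have norm at most 2. Hence $\sum_J|\beta_i\beta_i'|\le2$, and (G3) follows. ∎

### D. A factorization of moments

Here the directions are fixed and generic. Let $I$ be a set of indices of bounded size, and let $L$ be a set of indices disjoint from it. Let $(d_i)_{i\in L}$ be nonnegative, with $\sum d_i=O(1)$ and $\max d_i\to0$. An array $(\chi_i)_{i\in L}$ of functions of one variable is:

- *rare* if $\int|\chi_i|^pd\mu\le C_pd_i$ for all $p\ge1$;
- *oscillating* if this bound holds for all $p\ge2$, and each $\chi_i$ is orthogonal to the polynomials of degree at most $D_n$, where $D_n\to\infty$.

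By Hölder's inequality, the termwise product of two or more such arrays is rare. Call a function $Y(x)$ *tame* if, on each subsphere where $t_I=(t_i)_{i\in I}$ is constant, it is a polynomial of degree at most $d$ and norm at most $C$, with $d$ and $C$ fixed.

**Lemma D.** *If $Y$ is tame and each of $\chi^1,\dots,\chi^s$ is rare or oscillating, then*

$$\sum_{i_1,\dots,i_s\ \rm distinct}\mathbb E\Big[Y\prod_h\chi^h_{i_h}(t_{i_h})\Big]=\mathbb EY\prod_h\sum_i\int\chi_i^h\,d\mu+o(1).$$

*Proof.* Call a quantity negligible if it is smaller than every power of $1/n$. All factors have bounded moments, by (5) in the case of $Y$. At negligible cost, we multiply each $\chi_i^h$ by $\mathbf 1(|t_i|\le\log n)$ and $Y$ by $\mathbf 1(|t_I|_\infty\le\log n)$. An oscillating array then has negligible integrals against each fixed power of $t$. If there is an oscillating array, label it $\chi^1$.

Fix $i_2,\dots,i_s$ and put $S=I\cup\{i_2,\dots,i_s\}$. Condition on a value of $t_S$ with $|t_S|_\infty\le\log n$, and write $\mathbb E'$ for the conditional mean. For $i\notin S$, (G1) shows that $t_i=a_i+a_i't'$, where $t'$ has the law $\mu$ of dimension $n-|S|$, $a_i=O(n^{-1/3}\log n)$ and $a_i'=1+O(n^{-2/3})$.

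The density of $\mu$ is $(2\pi)^{-1/2}(1+O(1/n))(1-t^2/n)^{(n-3)/2}$. Expanding logarithms, the conditional density $\varrho_i$ of $t_i$ relative to $\mu$ extends analytically to the complex disc $|t|\le n^{1/10}$, where it equals $1+O(n^{-1/5})$. By Cauchy's estimates, on $|t|\le\log n$ it is approximated to any prescribed power of $1/n$ by a polynomial of fixed degree with bounded coefficients.

Let $q_{ij}$, $j\le d$, be the orthonormal polynomials of the conditional law of $t_i$. They have bounded coefficients, and $q_{ij}(t_i)$ is a zonal harmonic on the subsphere. Therefore

$$\mathbb E'[Y\chi_i^1]=\sum_{j\le d}\gamma_{ij}\,\mathbb E'[Yq_{ij}(t_i)],\qquad\gamma_{ij}=\int q_{ij}\chi_i^1\varrho_i\,d\mu.$$

If $\chi^1$ is oscillating, the polynomial approximation of $\varrho_i$ shows that every $\gamma_{ij}$ is negligible. There are polynomially many terms, so the lemma follows in this case.

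Suppose that all the arrays are rare. Then $\gamma_{i0}=\int\chi^1_id\mu+o(d_i)$. Hölder's inequality and the truncation give $|\gamma_{ij}|\le C\min(d_i^{3/4},d_i\log^dn)$. The directions projected on the subsphere have scalar products $O(n^{-1/3})$. By (14), for $1\le j\le d$,

$$\mathbb E'\Big(\sum_{i\notin S}\gamma_{ij}q_{ij}(t_i)\Big)^2\le C\sum_id_i^{3/2}+Cn^{-1/3}\log^{2d}n\to0.$$

Thus, uniformly in the conditioning,

$$\sum_{i\notin S}\mathbb E'[Y\chi_i^1]=\mathbb E'Y\sum_i\int\chi_i^1d\mu+o(1)\,\mathbb E'[1+Y^2].$$

Multiply by the other factors, take expectations and sum. Induction on $s$ evaluates the main term. It also bounds the error, when applied to the tame function $1+Y^2$ and the arrays $|\chi^h|$. ∎

### E. Proof of Proposition 4

It suffices to show that every subsequence has a further subsequence on which the conclusion holds with some fixed $m$. We pass to subsequences freely. The large parameters $M,T,q$ and the small parameter $\eta$ will depend only on $k$ and $\delta$. The division into heavy and light terms is modelled on the critical index method for halfspaces [20].

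**Step 1: choice of scale.** As noted in section 2, we may assume that each $g_i$ is a polynomial of degree greater than $k$. Put

$$d_i^*(\tau)=\inf_{\deg p\le k}\int\min\big(1,(g_i-p)^2/\tau^2\big)\,d\mu.$$

This function is nonincreasing and $\tau^2d_i^*(\tau)$ is nondecreasing, so it is continuous. It tends to 0 as $\tau\to\infty$. It tends to 1 as $\tau\to0$, because all the $g_i-p$ have the same leading term. Multiplying each $f_\nu$ by a positive constant, we may assume that the numbers $d_i^*=d_i^*(1)$ sum to $M$ in each block.

Choose $h_i=g_i-p_i$, with $\deg p_i\le k$, so that the numbers $d_i=\int\min(1,h_i^2)d\mu$ sum to at most $2M$ in each block. Split $h_i$ into its bounded part $b_i=h_i\mathbf 1(|h_i|\le1)=\sum_jb_{ij}q_j$ and its *jump* $J_i=h_i-b_i$. Subtracting the part of $b_i$ of degree at most $k$ shows that

$$d_i^*\le\sum_{j>k}b_{ij}^2+\mu(J_i\ne0)\le d_i.\tag{16}$$

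Rank each block by decreasing $d_i$. We may assume that the value at each rank converges; the limits are summable. There are then a fixed $m$ and a slowly growing $m_n\to\infty$ such that the ranks in $(m,m_n]$ carry a total at most $\eta$. Call the first $m$ indices *heavy*, forming $I_\nu$, and those beyond $m_n$ *light*, forming $L_\nu$. For light indices, $d_i\le2M/m_n\to0$.

In the same way there are a fixed $D>k$ and $D_n\to\infty$ with $\sum_{i\in L_\nu}\sum_{D<j\le D_n}b_{ij}^2\le\eta$. We take $D_n=o(\log m_n)$. Put

$$w_i=\sum_{j>D_n}b_{ij}q_j,\qquad R_\nu=\sum_{i\in L_\nu}w_i(t_i),\qquad W_\nu=\sum_{i\in L_\nu}\sum_{k<j\le D}b_{ij}q_j(t_i).$$

Then

$$f_\nu=X_\nu+W_\nu+R_\nu+\sum_{i\in L_\nu}J_i(t_i)+{\rm err}_\nu,\qquad X_\nu=P^\nu+\sum_{i\in I_\nu}h_i(t_i).$$

Here $P^\nu$ is a sum of polynomials of degree at most $k$ in the individual $t_i$ of the block, so $P^\nu_k\in V_\nu$. The omitted jumps occur with probability at most $\eta$. By (G2), the other omitted terms have squared norm at most $3\eta$. Hence $\Pr(|{\rm err}_\nu|>1)\le4\eta$.

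**Step 2: Gaussian coordinates.** Let $I=\bigcup_\nu I_\nu$ and $t=t_I$. Let $x_\perp$ be the component of $x$ orthogonal to the heavy directions. Give the direction of $x_\perp$ an independent chi-distributed length, to obtain a standard Gaussian vector $z$ in that subspace, independent of $t$. Then $x_\perp=\lambda z$, with $\lambda\to1$ in probability.

Since $|I|$ is fixed, (G1) and convergence of densities show that $t$ is within $o(1)$ of a standard Gaussian in total variation. Conditioning on $z$ shows the same for the vector $x/\lambda\in\mathbb R^n$.

On the sphere, $|x_\perp|^2$ is a quadratic polynomial in $t$. Every $P\in\mathcal P_k$ can thus be written as $\tilde P(t,x_\perp)$, where $\tilde P$ has degree at most $k$ and is harmonic in its second argument. Uniformly over such $\tilde P$ and all functions $h$,

$$\Pr\big[\operatorname{sgn}(\tilde P(t,x_\perp)+h(t))\ne\operatorname{sgn}(\tilde P(t,z)+h(t))\big]\to0.\tag{17}$$

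Indeed, given $t$, the homogeneous parts of $\tilde P(t,z)$ are orthogonal, and replacing $z$ by $x_\perp$ multiplies them by powers of $\lambda$. The change is $o(1)$ times the conditional standard deviation, in probability, and (6) applies. If that deviation is zero, there is no change.

Let $\tilde X_\nu$ be $X_\nu$ with $x_\perp$ replaced by $z$ in this way.

**Step 3: independence.** Let $\Lambda_\nu$ be the sum of the laws of the light jumps of block $\nu$, restricted to nonzero values. Its mass $|\Lambda_\nu|$ is at most $2M$. Using quantiles, divide the line into a bounded number of *cells*. Each is a point, or an open interval of mass at most $1/q$ for both $\Lambda_\nu$ and the law of $X_\nu$. Let $K_{\nu,\mathsf c}$ count the nonzero light jumps of block $\nu$ that fall in the cell $\mathsf c$.

We claim that, along a subsequence, the following converge jointly in law to mutually independent limits: the vector of cells containing $X_1,\dots,X_T$; each $W_\nu$; each $R_\nu$; and each $K_{\nu,\mathsf c}$. The limit of $W_\nu$ is Gaussian, and that of $K_{\nu,\mathsf c}$ is Poisson with mean $\lim\Lambda_\nu(\mathsf c)$. The limit of $R_\nu$ is centred, and its cumulant of order $p\ge2$ is at most $2^p$ times its variance in absolute value.

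By (G3), the harmonic components of $W_\nu$ are regular, of degree at least 2. Restricting one of their tensors $A$ to the complement of the heavy directions changes its squared norm by at most $D|I|\rho(A)^2\to0$. As $x/\lambda$ is asymptotically Gaussian, $W_\nu-\tilde W_\nu(z)\to0$ in probability, where $\tilde W_\nu$ satisfies the hypotheses of Lemma A with $d=k+1$.

By (17) and (6), the indicator of a given cell vector can be approximated in $L^2$, to any fixed accuracy, by a smooth function of the conditionally standardized $\tilde X_\nu$. This function depends on $t$, but its values and gradient are uniformly bounded. Lemma A, applied given $t$, shows that the $W_\nu$ are asymptotically jointly Gaussian and independent of the cell vector. By (G2) they are asymptotically uncorrelated.

Now let $\Psi$ be the indicator of a cell vector times a nonnegative function of $(W_\nu)$ that is bounded with bounded gradient. The same approximations replace $\Psi$ by a bounded function of $(t,z)$ with bounded conditional Dirichlet energy in $z$. Truncate its Hermite expansion in $z$ at degree $d$, with mean square error $O(1/d)$, and average over $|z|$. This approximates $\Psi$ by tame functions.

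The indicator arrays defining the $K_{\nu,\mathsf c}$ are rare. Put $\pi_i=b_i-w_i$. By (5), $\|\pi_i\|_p\le(p-1)^{D_n/2}d_i^{1/2}$. Moreover $|w_i|^p\le2^pw_i^2+2^p|\pi_i|^p$ for $p>2$, and $w_i=-\pi_i$ where $J_i\ne0$. Since $D_n=o(\log m_n)$, for light indices we obtain

$$\int|w_i|^pd\mu\le2^p\|w_i\|^2+o(d_i)\quad(p>2),$$

$$\int_{J_i\ne0}|w_i|^pd\mu\le\|\pi_i\|_{4p}^p\,d_i^{3/4}=o(d_i)\quad(p\ge1).$$

In particular $(w_i)$ is oscillating.

Expand a monomial in the $R_\nu$ and $K_{\nu,\mathsf c}$, and group the terms by their coinciding indices. Against a tame $Y$, Lemma D gives $\mathbb EY$ times the moment–cumulant formula, up to $o(1)$. Each cumulant is the sum over $i$ of the integral of the corresponding product of arrays. The mixed cumulants vanish in the limit, and the others are as claimed. The limiting law has exponential moments, so it is determined by its moments.

By Cauchy–Schwarz, the factorization extends from tame functions to $\Psi$. The method of moments, applied to the measure weighted by $\Psi$, proves the claim.

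**Step 4: little mass near zero.** Let $U_\nu$ have the limiting law of $W_\nu+R_\nu$, with variance $v_\nu$. Let $\xi_\nu$ be the sum of $U_\nu$ and an independent compound Poisson variable of intensity $\Lambda_\nu$, both independent of $(t,z)$. We claim that

$$\limsup\Pr(|X_\nu+\xi_\nu|\le2)\le\omega(M),\tag{18}$$

where $\omega$ depends only on $k$ and $\omega(M)\to0$ as $M\to\infty$.

By (16) and (G2), $M\le v_\nu+|\Lambda_\nu|+\sum_{I_\nu}d_i^*+2\eta+o(1)$. One of the first three terms is therefore at least $M/4$.

If $v_\nu\ge M/4$, the cumulant bounds show that $U_\nu/\sqrt{v_\nu}$ approaches a standard Gaussian, uniformly as $M\to\infty$. This gives (18).

If $|\Lambda_\nu|\ge M/4$, the jumps of one sign have intensity at least $M/8$. Condition on an infinite list of their sizes, and on everything else except their number. Each exceeds 1 in absolute value, so at most five values of this Poisson number put the sum in $[-2,2]$. The probability is $O(M^{-1/2})$.

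In the remaining case, replace $X_\nu$ by $\tilde X_\nu$ and $t$ by a standard Gaussian, at a cost $o(1)$. Condition on everything except $t_{I_\nu}$. The sum becomes

$$F=\sum_{i\in I_\nu}Y_i+p',$$

where $Y_i$ is $h_i(t_i)$ plus a polynomial of degree at most $k$ in $t_i$. The polynomial $p'$ has degree at most $k$, and each of its Hermite monomials involves at least two variables.

Suppose that $\|p'\|\le M^{1/8}$. Then $|p'|\le M^{1/4}$ except with probability $M^{-1/4}$. Esseen's inequality [21] states that, for independent $Y_i$ with independent copies $Y_i'$ and $s\ge1$,

$$\sup_c\Pr\Big(\Big|\sum_iY_i-c\Big|\le s\Big)\le Cs\Big(\sum_i\mathbb E\min\big(1,(Y_i-Y_i')^2\big)\Big)^{-1/2}.$$

Each mean on the right is at least $d_i^*-o(1)$. Hence $\Pr(|F|\le2)\le CM^{-1/4}$.

If $\|p'\|>M^{1/8}$, we decouple as in [22]. Divide the variables into two groups $s_1,s_2$ so that the monomials involving both carry at least half of $\|p'\|^2$; a random division does so on average. With independent copies $s_1',s_2'$, two applications of Cauchy–Schwarz give

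$$\Pr(|F|\le2)^4\le\Pr\big(|F(s_1,s_2)-F(s_1',s_2)-F(s_1,s_2')+F(s_1',s_2')|\le8\big).$$

The $Y_i$ cancel, leaving a polynomial of degree at most $k$ and norm at least $M^{1/8}$. By (6), the right side is $O(M^{-1/(8k)})$. This proves (18).

**Step 5: averaging out the light terms.** Put $\Phi_\nu(x)=\mathbb E_\xi\operatorname{sgn}(X_\nu+\xi_\nu)$. For a real number $s$, let $s^-\le s\le s^+$ be the endpoints, possibly infinite, of its cell. Let $\psi^+$ rise linearly from $-1$ to $1$ on $[-2,-1]$ and be constant on either side. Let $\psi^-$ do the same on $[1,2]$. Define

$$F_\nu^\pm=\psi^\pm\Big(X_\nu^\pm+W_\nu+R_\nu+\sum_{i\in L_\nu,\ J_i\ne0}J_i^\pm\Big).$$

When $|{\rm err}_\nu|\le1$, we have $F^-_\nu\le\operatorname{sgn}f_\nu\le F^+_\nu$.

Define $\Phi_\nu^\pm$ by the same expression, with $U_\nu$ and the Poisson jumps in place of the light terms, averaged over them. Then $\Phi_\nu^-\le\Phi_\nu\le\Phi_\nu^+$.

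Rounding $X_\nu$ changes its distribution function by at most $1/q$. Rounding one Poisson jump changes its distribution function by at most $1/(q|\Lambda_\nu|)$, and there are $|\Lambda_\nu|$ jumps on average. These distances are subadditive under convolution. By (18),

$$\mathbb E(\Phi_\nu^+-\Phi_\nu^-)\le2\omega(M)+8/q+o(1).$$

The $F_\nu^\pm$ depend only on the variables of Step 3, and are uniformly Lipschitz in the continuous ones. The $\Phi_\nu^\pm$ depend only on the cell vector. Hence $\mathbb E(F_\nu^\pm-\Phi_\nu^\pm)\to0$, and the functions $F_\nu^+-\Phi_\nu^+$ of different blocks are asymptotically orthogonal. It follows that

$$\Big\|\frac1T\sum_\nu(\operatorname{sgn}f_\nu-\Phi_\nu)\Big\|_1\le C\big(T^{-1/2}+\omega(M)+q^{-1}+\eta\big)+o(1),\tag{19}$$

with an absolute constant $C$.

**Step 6: averaging out the heavy terms.** By Step 2, at a cost $o(1)$ in $L^1$, we may replace $X_\nu$ by $\tilde X_\nu$ in $\Phi_\nu$ and treat $t$ as Gaussian. Let $\mathsf A_\nu$ denote averaging over $t_{I_\nu}$. These operators are commuting orthogonal projections, so for $\nu\ne\nu'$,

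$$|\langle(1-\mathsf A_\nu)\Phi_\nu,(1-\mathsf A_{\nu'})\Phi_{\nu'}\rangle|\le\|(1-\mathsf A_{\nu'})\Phi_\nu\|.$$

Fix $z$, $t_{I_\nu}$ and $\xi_\nu$. Then $p=\tilde X_\nu+\xi_\nu$ is a polynomial of degree at most $k$ in the other coordinates of $t$. If $p=0$, its sign is constant. Otherwise put $\theta_{\nu'}=\|(1-\mathsf A_{\nu'})p\|/\|p\|$. A Hermite monomial of $p$ involves at most $k$ blocks, so $\sum_{\nu'\ne\nu}\theta_{\nu'}^2\le k$. Inequality (6) and Chebyshev's inequality, both at level $\theta_{\nu'}^{1/2}\|p\|$, give

$$\Pr(\operatorname{sgn}p\ne\operatorname{sgn}\mathsf A_{\nu'}p)\le C\theta_{\nu'}^{1/(2k)}.$$

By Jensen's inequality, the average over $\nu'\ne\nu$ of $\|(1-\mathsf A_{\nu'})\Phi_\nu\|^2$ is at most $CT^{-1/(4k)}$. Therefore

$$\Big\|\frac1T\sum_\nu(\Phi_\nu-\mathsf A_\nu\Phi_\nu)\Big\|\le C_kT^{-1/(16k)}.\tag{20}$$

Finally, $\mathsf A_\nu\Phi_\nu$ is an average of signs of polynomials. Each is obtained from $\tilde P^\nu(t,z)$ by setting $t_i=s_i$ for $i\in I_\nu$ and adding a constant. By (17), we may put back $x_\perp$ in place of $z$. The resulting polynomial $P$ on the sphere differs from $P^\nu$ by a constant plus an element of $\sum_{i\in I_\nu}(t_i-s_i)\mathcal P_{k-1}$. Hence $P_k\in V_\nu^{I_\nu}$.

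Choose $M,T,q,\eta$ so that the bounds (19) and (20) add up to less than $\delta/2$ for large $n$. Then $T^{-1}\sum_\nu\operatorname{sgn}f_\nu$ is at $L^1$ distance less than $\delta$ from an average of the signs of such polynomials $P$. Taking the scalar product with $\bar y$, which is bounded by 1, proves the proposition. ∎
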